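# Degree Products and Local Search for the Maximum Spectral Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph on $n$ nodes and a bound $\lambda\ge 1$, the maximum spectral subgraph problem asks to keep as many edges as possible subject to the spectral radius being at most $\lambda$. Bazgan, Beaujean and Gourdin gave a randomized approximation algorithm with ratio $O(\log n)$ for $\lambda\ge\log n$ and ratio $O(\log^2 n)$ in general. Their proof uses semidefinite programming, the matrix Bernstein inequality and a spectral bound on the matching number.

We give a short elementary proof of a stronger result: a deterministic polynomial-time local search, which only compares products of two degrees with $\lambda^2$, is a $3$-approximation for every $\lambda\ge1$. The only spectral fact needed is the Rayleigh principle. We also reprove their rounding theorem, for $\lambda\ge\log n$ and sampling factor $O(\log n)$, with a scalar Chernoff argument in place of matrix concentration.

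**Keywords:** Approximation algorithm · Local search · Spectral graph theory · Randomized rounding

## 1 Introduction

In several standard models, an epidemic on a network dies out quickly when the spectral radius of the network is below a threshold determined by the disease [8]. One can therefore fight the epidemic by switching off links, and one would like to leave as many of them in service as possible. Writing $\lambda_1(G)$ for the largest adjacency eigenvalue of $G$, Bazgan, Beaujean and Gourdin [2] formalized this task as follows.

**Definition 1.** Maximum spectral subgraph problem (MSSP)

*Input:* a simple undirected graph $G=(V,E)$ and a number $\lambda$ with $1\le\lambda<\lambda_1(G)$.

*Output:* among the subgraphs $H=(V,E')$ of $G$ with $\lambda_1(H)\le\lambda$, one with the most edges.

Subgraphs with $\lambda_1(H)\le\lambda$ are called *feasible*, and $\mathrm{opt}(G,\lambda)$ denotes the optimal number of edges. An $r$-approximation algorithm returns a feasible subgraph with at least $\mathrm{opt}(G,\lambda)/r$ edges.

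### 1.1 Related Work

MSSP is NP-hard by a result of Van Mieghem et al. [12]. The main result of [2] is a randomized approximation algorithm with ratio $O(\log n)$ when $\lambda\ge\log n$ and ratio $O(\log^2n)$ for all $\lambda$. For $\lambda\ge\log n$, the algorithm solves a semidefinite relaxation and samples edges independently. Feasibility of the sample [2, Theorem 2] is derived from the matrix Bernstein inequality [6]. For smaller $\lambda$, the algorithm returns a maximum matching, which is analyzed through an inequality of Stevanović [11]. We are not aware of a later simplification or improvement.

Our proof builds on the following earlier ideas.

- The algorithm is a multiplicative version of the local search for *edge degree constrained subgraphs* of Bernstein and Stein [4,5]; see also [1]. There, edges are inserted or deleted according to the sum of their endpoint degrees, in order to preserve a large matching. Our termination proof adapts the potential argument for that search.
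- Degree products are known to control the spectral radius. It is at most the maximum of $\sqrt{d_id_j}$ over the edges (Berman and Zhang [3]) and at least the average of this quantity (Favaron, Mahéo and Saclé [7]). The lower bound comes from the test vector $(\sqrt{d_i})_i$. We build such a vector from the degrees of our solution and test it against an optimal solution.
- Lemma 1 below is the graph case of the subnormal labeling bound of Lu and Man [9], who also obtain labelings from the Perron vector.

Deleting edges in order of degree product was proposed as a heuristic in [12]. Saha et al. [10] showed that it can perform poorly when the objective is to minimize the number of deleted edges, and gave bicriteria algorithms for that objective. Our guarantees concern only the number of edges kept.

Our main contribution is Theorem 1, a deterministic $3$-approximation for MSSP. It implies both approximation guarantees of [2]. Its proof needs no relaxation, no probability, no matching theory and no case distinction on $\lambda$. Since [2, Theorem 2] is a statement about one particular random subgraph, we give it a separate short proof.

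Section 2 collects the elementary inequalities that we use. Section 3 presents the local search and proves Theorem 1. Section 4, which is not needed for Theorem 1, treats randomized rounding. Section 5 lists open questions.

## 2 Preliminaries

Let $n=|V|$ and $m=|E|$, and let $\Gamma_H(i)$ be the set of neighbors of $i$ in $H$. Logarithms are natural. Every instance has $1\le\lambda<\lambda_1(G)\le n-1$, so $n\ge3$. We assume that $\lfloor\lambda^2\rfloor$ can be computed in polynomial time, as it can for rational $\lambda$.

By the Rayleigh principle, a graph $F$ on $V$ satisfies $\lambda_1(F)\le\lambda$ if and only if

$$\sum_{ij\in E(F)}2z_iz_j\le\lambda\sum_{i\in V}z_i^2\qquad\text{for all }z\in\mathbb R^V.\tag{1}$$

**Property 1.** *(Degree bound) If $\lambda_1(F)\le\lambda$, then every degree of $F$ is at most $\lambda^2$.*

*Proof.* Let $i$ have degree $k\ge1$. Take $z$ equal to $\sqrt k$ at $i$, to $1$ on $\Gamma_F(i)$ and to $0$ elsewhere. Then (1) gives $2k\sqrt k\le 2k\lambda$. □

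**Lemma 1.** *(Weights certify feasibility) Suppose that each edge $ij$ of $H$ carries two positive numbers $w_{ij},w_{ji}$ with $w_{ij}w_{ji}\ge1$, and that $\sum_{j\in\Gamma_H(i)}w_{ij}\le\lambda$ for every node $i$. Then $\lambda_1(H)\le\lambda$.*

*Proof.* The AM–GM inequality gives $2z_iz_j\le w_{ij}z_i^2+w_{ji}z_j^2$. Summing over the edges of $H$ gives (1). □

## 3 Local Search on Degree Products

The algorithm maintains a subgraph $H=(V,E')$. Throughout this section, $d_i$ is the degree of $i$ in the current $H$.

**Algorithm 1.** Degree Product Local Search

> **Input:** $G=(V,E)$ and $1\le\lambda<\lambda_1(G)$.
>
> Start with $E'=\emptyset$. While one of the following moves is available, make any such move:
>
> - *delete* an edge $ij\in E'$ with $d_id_j>\lambda^2$;
> - *insert* an edge $ij\in E\setminus E'$ with $(d_i+1)(d_j+1)\le\lambda^2$.
>
> **Return** $H=(V,E')$.

**Theorem 1.** *(Approximation by local search) On every instance of MSSP, Algorithm 1 stops after $O(m\lambda^2\log(2\lambda))$ moves and returns a feasible subgraph with at least $\mathrm{opt}(G,\lambda)/3$ edges.*

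A move can be found by scanning the edges, and $\lambda<n$, so the running time is polynomial.

### 3.1 Proof of Theorem 1

**Termination.** Put $\tau=\lfloor\lambda^2\rfloor+\frac12$ and

$$\Phi=|E'|\log\tau-\sum_{i\in V}\log(d_i!).$$

An insertion changes $\Phi$ by $\log(\tau/p)$, where $p=(d_i+1)(d_j+1)\le\tau-\frac12$. A deletion changes it by $\log(p/\tau)$, where $p=d_id_j\ge\tau+\frac12$. In both cases $\Phi$ increases by at least $\log(1+\frac1{2\tau})\ge\frac1{2\tau+1}$. Since $\Phi$ starts at $0$ and never exceeds $m\log\tau$, there are at most $(2\tau+1)m\log\tau$ moves.

From now on $H$ is the returned graph, so that

$$d_id_j\le\lambda^2\qquad\text{for }ij\in E',\tag{2}$$

$$(d_i+1)(d_j+1)>\lambda^2\qquad\text{for }ij\in E\setminus E'.\tag{3}$$

**Feasibility.** For $j\in\Gamma_H(i)$ put $w_{ij}=\lambda/d_i$. The weights at each non-isolated node sum to $\lambda$, and $w_{ij}w_{ji}\ge1$ by (2). Lemma 1 gives $\lambda_1(H)\le\lambda$.

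**Approximation ratio.** Let $F$ be any feasible subgraph, and put

$$S=\{i\in V: d_i+1>\lambda^2\}.$$

By Property 1, a node $i\in S$ has degree less than $d_i+1$ in $F$. Hence at most $\sum_{i\in S}d_i$ edges of $F$ meet $S$.

Let $R$ be the set of edges of $F$ that neither meet $S$ nor belong to $E'$, and let $ij\in R$. Then $d_i\ge1$, since otherwise (3) would put $j$ in $S$. Likewise $d_j\ge1$. Therefore

$$4d_id_j\ge(d_i+1)(d_j+1)>\lambda^2.\tag{4}$$

Apply (1) to $F$ with $z_i=\sqrt{d_i}$ for $i\notin S$ and $z_i=0$ for $i\in S$. All terms are nonnegative, so

$$\lambda|R|\le\sum_{ij\in R}2\sqrt{d_id_j}\le\lambda\sum_{i\notin S}d_i.$$

Every edge of $F$ belongs to $E'$, meets $S$, or belongs to $R$. Consequently

$$|E(F)|\le|E'|+\sum_{i\in S}d_i+\sum_{i\notin S}d_i=3|E'|.\qquad\square$$

## 4 Randomized Rounding Without Matrix Concentration

For $y\in[0,1]^E$, let $Y$ be the symmetric matrix with entries $y_{ij}$ on the edges of $G$ and $0$ elsewhere. The relaxation used in [2] is

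$$\max\Big\{\sum_{ij\in E}y_{ij}\ :\ y\in[0,1]^E,\quad Y\preceq\lambda I,\quad\sum_{j\in\Gamma_G(i)}y_{ij}\le\lambda^2\ \ \forall i\in V\Big\}.\tag{SDP}$$

By Property 1, its value is at least $\mathrm{opt}(G,\lambda)$. The next statement contains [2, Theorem 2].

**Theorem 2.** *(Feasibility of independent rounding) Let $n\ge3$ and $\lambda\ge\log n$, let $y$ be feasible for (SDP), and put $r=20(1+\log n)$. Form $H$ by keeping each edge $ij$ independently with probability $y_{ij}/r$. Then $\lambda_1(H)\le\lambda$ with probability at least $1-1/n\ge2/3$. If $y$ is optimal, the expected number of edges of $H$ is at least $\mathrm{opt}(G,\lambda)/r$.*

We fix weights for Lemma 1 before sampling. It then suffices to bound one scalar sum at each node.

### 4.1 Truncating the Perron Ratios

There is a strictly positive vector $u$ with $Yu\le\lambda u$ coordinatewise. Indeed, on each connected component of the support of $Y$, the Perron–Frobenius theorem gives a positive eigenvector, and its eigenvalue is at most $\lambda$ because $Y\preceq\lambda I$. On isolated nodes take $u_i=1$.

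Put $K=\lambda/\log n\ge1$. For each ordered pair of adjacent nodes of $G$, define

$$w_{ij}=\min\{K,\ \max\{1/K,\ u_j/u_i\}\}.$$

Truncation to $[1/K,K]$ commutes with taking reciprocals, so $w_{ij}w_{ji}=1$. Also $w_{ij}\le u_j/u_i+1/K$. Using $Yu\le\lambda u$ and the degree constraint of (SDP), we get

$$\sum_{j\in\Gamma_G(i)}y_{ij}w_{ij}\le\lambda+\frac{\lambda^2}{K}=\lambda(1+\log n).\tag{5}$$

### 4.2 Proof of Theorem 2

Let $\boldsymbol x_{ij}$ be the indicator that $ij$ is kept, and put $\boldsymbol s_i=\sum_{j\in\Gamma_G(i)}w_{ij}\boldsymbol x_{ij}$. For fixed $i$, the summands are independent and lie in $[0,K]$, and $\mathbb E\,\boldsymbol s_i\le\lambda/20$ by (5). Convexity gives $e^{3t}\le1+(e^3-1)t\le1+20t$ on $[0,1]$. Hence

$$\mathbb E\,e^{3\boldsymbol s_i/K}\le\prod_{j\in\Gamma_G(i)}\Big(1+\frac{20\,w_{ij}\,\mathbb E\,\boldsymbol x_{ij}}{K}\Big)\le e^{20\,\mathbb E\,\boldsymbol s_i/K}\le e^{\lambda/K}=n.$$

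Markov's inequality now gives

$$\Pr(\boldsymbol s_i>\lambda)\le n\,e^{-3\lambda/K}=n^{-2}.$$

So with probability at least $1-1/n$, all the $\boldsymbol s_i$ are at most $\lambda$, and then $\lambda_1(H)\le\lambda$ by Lemma 1. The expected number of edges is $\sum_{ij\in E}y_{ij}/r$, which gives the last assertion. □

*Remark.* Theorem 2 of [2] is stated with $r=O(\log n)$, as proved here. Its proof proposes the value $r=1+h$ with $h=3\log n$, and we do not claim that constant for the rounding. That choice does not satisfy the condition $h^2/(4(1+h))\ge\log 3n$ used there, whose left side is less than $h/4$. In any case, the ratio $3$ of Theorem 1 is smaller than $1+3\log n$ on every instance.

### 4.3 The Integrality Gap

The analysis in [2] compares its solution with the value of the relaxation. Algorithm 1 also has a constant ratio against this larger quantity.

**Corollary 1.** *(Constant gap) On every instance of MSSP, the value of (SDP) is at most $5|E'|$, where $E'$ is the edge set returned by Algorithm 1. In particular, the integrality gap is at most $5$.*

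*Proof.* Let $y$ be feasible for (SDP), and take $d$, $S$ and $z$ as in Sect. 3.1. The edges of $E'$ have total $y$-weight at most $|E'|$. The edges meeting $S$ have weight at most $\lambda^2|S|\le\sum_{i\in S}(d_i+1)$. All other edges satisfy (4), so $z^{\top}Yz\le\lambda\|z\|^2$ bounds their weight by $\sum_{i\notin S}d_i$. The total is at most $3|E'|+|S|$. Since $\lambda\ge1$, every node of $S$ has $d_i\ge1$, and thus $|S|\le2|E'|$. □

## 5 Conclusion and Perspectives

A subgraph that is locally stable for the degree product is feasible for MSSP, and its degrees supply the test vector showing that it is within a factor $3$ of optimal. This gives the approximation theorem of [2] with a constant ratio and without randomness.

We do not know the exact worst-case ratio of Algorithm 1. It is at least $2$: for $\lambda=1$ on the path with four nodes, the algorithm may return only the middle edge. It would also be interesting to decide whether MSSP admits a polynomial-time approximation scheme, and whether a similar local rule works when edges have different values.

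## References

1. Assadi, S., Bernstein, A.: Towards a unified theory of sparsification for matching problems. In: SOSA 2019. arXiv:1811.02009
2. Bazgan, C., Beaujean, P., Gourdin, É.: Relaxation and matrix randomized rounding for the maximum spectral subgraph problem. In: COCOA 2018. LNCS, vol. 11346, pp. 108–122. Springer (2018)
3. Berman, A., Zhang, X.-D.: On the spectral radius of graphs with cut vertices. J. Comb. Theory Ser. B **83**, 233–240 (2001)
4. Bernstein, A., Stein, C.: Fully dynamic matching in bipartite graphs. In: ICALP 2015, pp. 167–179 (2015)
5. Bernstein, A., Stein, C.: Faster fully dynamic matchings with small approximation ratios. In: SODA 2016, pp. 692–711 (2016)
6. Chung, F., Radcliffe, M.: On the spectra of general random graphs. Electron. J. Comb. **18**(1), P215 (2011)
7. Favaron, O., Mahéo, M., Saclé, J.-F.: Some eigenvalue properties in graphs (conjectures of Graffiti II). Discrete Math. **111**, 197–220 (1993)
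8. Ganesh, A., Massoulié, L., Towsley, D.: The effect of network topology on the spread of epidemics. In: INFOCOM 2005, vol. 2, pp. 1455–1466 (2005)
9. Lu, L., Man, S.: Connected hypergraphs with small spectral radius. Linear Algebra Appl. **509**, 206–227 (2016)
10. Saha, S., Adiga, A., Prakash, B.A., Vullikanti, A.K.S.: Approximation algorithms for reducing the spectral radius to control epidemic spread. In: SDM 2015, pp. 568–576 (2015)
11. Stevanović, D.: Resolution of AutoGraphiX conjectures relating the index and matching number of graphs. Linear Algebra Appl. **433**, 1674–1677 (2010)
12. Van Mieghem, P., et al.: Decreasing the spectral radius of a graph by link removals. Phys. Rev. E **84**, 016101 (2011)
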